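\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\Seg}{\mathcal{S}}
\newcommand{\Loc}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Stabilising material flow systems on fully connected Gaussian networks by arbitrarily weak group-level control policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A material flow system with a random input-output matrix becomes unstable when the ellipse filled by its eigenvalues leaves a region set by the control policies. We determine how far weak, local countermeasures can move this boundary. We treat fully connected, flux-balanced Gaussian networks of $N$ units with symmetry parameter $|\Gamma|<1$. The units are divided in advance into groups of size $\gg(\log N)^2$. Each price may respond to production within its own group, with gains computed from exact knowledge of the matrix. We prove that, with probability tending to one, real gains of arbitrarily small operator norm can move \emph{all} eigenvalues arbitrarily close to the segment joining the foci of the ellipse. This gives a sharp phase boundary for linear stability. Below it, arbitrarily weak local policies stabilise the system. Above it, no sufficiently weak price policy does, local or not. For uncorrelated couplings the boundary is at infinite coupling strength. Corresponding statements hold for May's model.
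\end{abstract}

\section{Introduction}

A policy-maker who learns that an economy oscillates because of its own network structure will ask what it takes to stop the oscillations. Production technologies cannot be changed at will, interventions should be small, and a firm can monitor only a few others. It matters, therefore, whether a collective instability can be cured by measures that are both weak and local.

Helbing et al.\ \cite{Helbing} showed that material flows between sectors can generate business cycles without external shocks. Anand and Galla \cite{AG} studied this model with random input-output matrices and asked which control policies promote stability. For policies common to all units they obtained a phase diagram from the elliptic law \cite{Sommers}. As in May's theory of ecosystems \cite{May}, stability is lost at a finite coupling strength. Beyond it the number of unstable modes is proportional to the size $N$ of the system, and one would expect that only a strong intervention can remove them.

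Policies tailored to a given matrix have a long history. Fisher and Fuller \cite{FF} stabilise a matrix with suitable principal minors through widely separated adjustment speeds. Friedland \cite{Friedland} showed that adding a complex diagonal matrix can produce any spectrum. Decentralised stabilisation and pole placement are treated in \cite{WD,Wang}. These theorems are algebraic, and give no bound on the gains that is uniform in $N$. The stabilising role of heterogeneous units is studied in \cite{Motter}, and matrix nearness problems are surveyed in \cite{NP}. Two other results point to the sensitivity that we exploit. \'Sniady \cite{Sniady} showed that a small \emph{random} perturbation moves the eigenvalues of a non-normal matrix towards their generic limiting distribution, which here is the elliptic law itself. Apostol, Foia\c{s} and Voiculescu \cite{AFVnil} characterised the norm limits of nilpotent operators in infinite dimensions, for perturbations with no prescribed structure.

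In this paper we show that the expectation above is false for the fully connected Gaussian ensemble of \cite{AG} with $|\Gamma|<1$. Fix any partition of the units into groups of size $\gg(\log N)^2$. A real block-diagonal perturbation of arbitrarily small norm, chosen with knowledge of the matrix, collapses the whole ellipse to an arbitrarily thin neighbourhood of its focal segment (Theorem \ref{thm:main}). It needs only a polylogarithmic number of coefficients per unit. The phase boundary of weakly controlled flow systems is then set by the foci, and it is the same for local and for centralised policies (Theorem \ref{thm:phase}). We know of no earlier result in which decentralised static feedback of vanishing gain overcomes May's bound by a fixed margin.

Sect.~\ref{sec:def} defines the model. Sect.~\ref{sec:sol} reduces stability to an eigenvalue problem and states the main theorem. The phase diagram is derived in Sect.~\ref{sec:res}, and Sect.~\ref{sec:con} discusses limitations. Appendix \ref{apx:tools} collects auxiliary results, and Appendix \ref{apx:proof} proves the main theorem.

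\section{Model Definitions}\label{sec:def}

\subsection{Dynamics and control policies}

Unit $i=1,\dots,N$ has production rate $Q_i$, and its good has stock $S_i$ and price $P_i$. All equilibrium values are scaled to one. Near equilibrium the dynamics are
\begin{align}
\dot S_i&=-\sum_j a_{ij}Q_j-\big[1-\widehat d\,(P_i-1)\big],\\
\frac{\dot Q_i}{Q_i}&=\nu\Big(\frac1{S_i}-1\Big)-\mu\,\frac{\dot S_i}{S_i},\\
\frac{\dot P_i}{P_i}&=\frac1\alpha\,\frac{\dot Q_i}{Q_i}+\sum_jK_{ij}\frac{\dot Q_j}{Q_j},
\end{align}
with fixed $\nu,\mu,\alpha,\widehat d>0$. For $K=0$ this is the system whose phase diagrams are given in \cite{AG}, where the further parameter $\gamma$ is also set to zero.

The real matrix $K$ is an additional price policy. It changes neither the input-output matrix nor the equilibrium. We measure its strength by the operator norm $\|K\|$. For each $N$ we fix a partition of the units into \emph{groups}, and write $b$ for the size of the smallest group. A matrix is \emph{local} if its $(i,j)$ entry vanishes whenever $i$ and $j$ lie in different groups.

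\subsection{The ensemble of interaction matrices}

Fix $\Gamma\in(-1,1)$ and put $\sigma=\sqrt{1-|\Gamma|}$. Let $G$ and $G'$ be independent real $N\times N$ matrices with independent $\mathcal N(0,1/N)$ entries, and set
\begin{equation}\label{eq:X}
X=H+\sigma G,\qquad H=\sqrt{|\Gamma|/2}\,\big(G'+\operatorname{sgn}(\Gamma)\,G'^{T}\big).
\end{equation}
Off-diagonal entries of $X$ have variance $1/N$, and $X_{ij}$ and $X_{ji}$ have correlation $\Gamma$. Flux balance is imposed by centring the rows. Define $U=U(X)$ by
\begin{equation}
U_{ii}=0,\qquad U_{ij}=X_{ij}-\frac1{N-1}\sum_{k\ne i}X_{ik}\quad(i\neq j).
\end{equation}
The input-output matrix is $(a_{ij})=-1+JU$, where $J>0$ is the coupling strength. This is the Gaussian ensemble of \cite{AG} at full connectivity. Scalars stand for multiples of the identity, and `w.h.p.' means with probability tending to one as $N\to\infty$.

\section{Model Solutions}\label{sec:sol}

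\subsection{Linear stability analysis}

Let $s,q,p$ be the deviations from equilibrium. The linearised dynamics conserve $p-(\alpha^{-1}+K)q$, which accounts for $N$ zero modes. Following \cite{Helbing,AG}, we call the system \emph{stable} if the other $2N$ eigenvalues have negative real parts. Put
\[
\kappa=1+\widehat d/\alpha,\qquad D=-\widehat d\,K/J .
\]
These eigenvalues are those of $\dot s=(\kappa-J(U+D))q$, $\dot q=-\nu s-\mu\dot s$. They are the roots of
\[
\lambda^2+\mu\zeta\lambda+\nu\zeta=0,\qquad \zeta=\kappa-Jz,
\]
as $z$ runs over the eigenvalues of $U+D$. By the Routh--Hurwitz criterion for complex coefficients, both roots have negative real part exactly when $\zeta$ lies in the open set
\begin{equation}\label{eq:Omega}
\Omega=\big\{\zeta:\ \mu^2|\zeta|^2\operatorname{Re}\zeta>\nu(\operatorname{Im}\zeta)^2\big\}.
\end{equation}

\subsection{Collapsing the eigenvalue support}

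Write $z=\xi+\Gamma/\xi$ with $|\xi|\ge\sqrt{|\Gamma|}$, and $\xi=z$ if $\Gamma=0$. The sets $\El_r=\{z:|\xi|\le r\}$ are confocal filled ellipses, and $\El_1$ is the support of the elliptic law. Their focal segment is
\[
\Seg=[-2\sqrt\Gamma,\,2\sqrt\Gamma].
\]
It is horizontal for $\Gamma>0$, vertical for $\Gamma<0$, and the single point $0$ for $\Gamma=0$. Outside $\Seg$, $\xi$ is an analytic function of $z$.

\begin{theorem}\label{thm:main}
Let $|\Gamma|<1$ and $b/(\log N)^2\to\infty$. For every $\varepsilon>0$ there is w.h.p.\ a real local matrix $D$, depending on $U$, such that $\|D\|\le\varepsilon$ and every eigenvalue of $U+D$ lies within $\varepsilon$ of $\Seg$. The same holds with $X$ in place of $U$.
\end{theorem}

In particular, the spectral radius of a real Ginibre matrix can be lowered from one to nearly zero by a small change to its diagonal blocks.

The proof has three steps. First we find a polylogarithmic number of collective modes that feed one another along a chain and span an almost invariant subspace. These modes are spread evenly over the groups. A local matrix can therefore reproduce any small perturbation \emph{on this subspace}. We use one to make the subspace invariant and to strengthen each link of the chain slightly. The chain then amplifies signals by more than any power of $N$, an effect familiar from non-normal Toeplitz matrices \cite{TE}.

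Next we tune the characteristic polynomial outside the ellipse by a fixed-point argument. Finally, a minute feedback routed through the amplifier places all $N$ eigenvalues. Implementing this feedback locally disturbs the rest of the network, and a second fixed-point argument absorbs the disturbance.

\section{Results}\label{sec:res}

\subsection{The phase boundary under weak control}

Define
\begin{equation}\label{eq:Jstar}
J^*=\begin{cases}
\dfrac{\kappa}{2\sqrt\Gamma}&\text{if }\Gamma>0,\\[3mm]
\dfrac{\mu\,\kappa^{3/2}}{2\sqrt{|\Gamma|\,(\nu-\mu^2\kappa)}}&\text{if }\Gamma<0\text{ and }\nu>\mu^2\kappa,\\[3mm]
\infty&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{thm:phase}
Let $|\Gamma|<1$ and $b/(\log N)^2\to\infty$.
\begin{enumerate}
\item[(a)] If $J<J^*$, then for every $\varepsilon>0$ there is w.h.p.\ a local policy $K$, depending on $U$, with $\|K\|\le\varepsilon$ that makes the system stable.
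\item[(b)] If $J>J^*$, there is $\varepsilon_0>0$ such that w.h.p.\ no policy with $\|K\|\le\varepsilon_0$, local or not, makes the system stable.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The set $\Omega$ contains the positive real axis. It contains $\kappa+iy$ exactly when $y^2(\nu-\mu^2\kappa)<\mu^2\kappa^3$. Hence $J<J^*$ means that $\kappa-J\Seg\subset\Omega$. Since $\Omega$ is open, Theorem \ref{thm:main} applies.

(b) Here $\Gamma\ne0$. The ray $\{2t\sqrt\Gamma:t\ge1\}$ is disjoint from the closed set $\Omega'=\{z:\kappa-Jz\in\overline\Omega\}$. By (T1) and Eq.~(\ref{eq:UX}) below, $\|U\|$ is bounded w.h.p., and each $N^{-1}\operatorname{Tr}U^j$ converges in probability to the coefficient of $z^{-j-1}$ in $1/\xi$.

Suppose the claim fails. Then along a subsequence we can select realisations with these limiting moments, and matrices $D$ with $\|D\|\to0$, such that $U+D$ is bounded and has its spectrum in $\Omega'$. Any limit point of the eigenvalue distributions is compactly supported in $\Omega'$. Its Cauchy transform $g$ equals $1/\xi$ near infinity, so
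\[
(z-2\Gamma g(z))^2=z^2-4\Gamma .
\]
This identity continues analytically along the ray to a neighbourhood of $2\sqrt\Gamma$. There the right-hand side has a simple zero, which the square of an analytic function cannot have.
\end{proof}

The same proof applies to May's system $\dot x=(-1+JX+K)x$, with a half-plane in place of $\Omega$. The usual threshold $1/(1+\Gamma)$ is replaced by $1/(2\sqrt\Gamma)$ for $\Gamma>0$, and by infinity for $\Gamma\le0$.

\subsection{Effects of symmetry and of the uniform policies}

Without the policy $K$, the boundary of \cite{AG} is reached when $\kappa-J\El_1$ first touches $\partial\Omega$. This happens no later than $J=\kappa/(1+\Gamma)$. For their reference values $\Gamma=0.5$, $\alpha=\nu=1$, $\mu=0.07$ and $\widehat d=10$, it happens at $J\approx3.7$, whereas $J^*\approx7.8$.

Anand and Galla regard $\Gamma\approx0$ as the realistic case. The gain is largest there, since $J^*$ diverges as $\Gamma\to0$. For $\Gamma>0$ the new boundary does not depend on the stock policies $\mu$ and $\nu$, and grows linearly with the price responsiveness $1/\alpha$. For $\Gamma<0$ it disappears once $\mu^2\kappa\ge\nu$.

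\section{Conclusion}\label{sec:con}

In fully connected Gaussian networks, an extensive number of unstable modes does not by itself call for a strong or centralised intervention. Arbitrarily weak price coordination within groups of polylogarithmic size removes all of them, up to a boundary set by the foci of the ellipse. No weak price policy can pass that boundary.

The policy is local in operation, but its design uses the whole matrix and relies on exact cancellations. We prove no tolerance to errors in the data and no bound on transients. The system is necessarily fragile beyond the uncontrolled boundary, since removing the small matrix $K$ restores the instability.

We have not settled whether groups of bounded size suffice, or even single units, which would amount to tuning the individual $\alpha_i$. Dilute graphs and non-Gaussian couplings also remain open.

\appendix

\section{Auxiliary results}\label{apx:tools}

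The dynamical variables play no further role, and we reuse their letters. We write $\chi_A(z)=\det(z-A)$ and $\Delta_s(Z)=\det(Z^*Z+s)$.

\subsection{Results from the literature}

\begin{enumerate}
\item[(T1)] The matrix $X$ converges in $*$-moments, in probability, to an element $x$ of a von Neumann algebra with a faithful tracial state $\varphi$. W.h.p.\ $\|X\|,\|G\|\le3$. For each $r>1$ there is $C_0$ such that w.h.p.\ $\|(z-X)^{-1}\|\le C_0$ on $|\xi|\ge r$, and $N^{-1}\operatorname{Tr}(z-X)^{-1}\to1/\xi$ uniformly there \cite{OR,BBvH}. The same holds for compressions of $X$ to fixed subspaces of codimension $o(N)$. The matrix $H$ is normal, its eigenvalues lie within $o(1)$ of $\Seg$, and the semicircle law gives
\begin{equation}\label{eq:sc}
N^{-1}\|(z-H)^{-1}\|_F^2\to(|\xi|^2-|\Gamma|)^{-1}\quad\text{uniformly on }|\xi|\ge1 .
\end{equation}
\item[(T2)] Let $x$ be an operator on a separable complex Hilbert space such that $x-z$ has non-negative index whenever it is semi-Fredholm. Then $x$ is quasitriangular: for any vector $v$ and any $\varepsilon>0$ there is a finite-rank orthogonal projection $P$ with $Pv=v$ and $\|(1-P)xP\|<\varepsilon$ \cite{Halmos,AFV}.
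\item[(T3)] Let $A$ be a real $n\times n$ matrix of bounded norm. Add independent real Gaussian entries of common variance between $n^{-a}$ and $o(1/n)$. Then there is $a'=a'(a)$ such that w.h.p.\ the eigenvalues of the sum are at least $n^{-a'}$ apart, and it has an eigenvector matrix of condition number at most $n^{a'}$ \cite[Theorems 1.6 and 1.7]{BGKS}.
\item[(T4)] If a polynomial of degree $j$ is bounded in modulus by $1$ on half the volume of a ball in $\R^n$, it is bounded by $(8n)^j$ on the whole ball \cite{BG}.
\end{enumerate}

\subsection{Three lemmas}

Second moments of characteristic polynomials were used to control the spectral radius in \cite{BCG}. Regularised inverse determinants are studied, for example, in \cite{FK}.

\begin{lemma}\label{lem:det}
Let $Z$ be a complex $n\times n$ matrix, $n\le N$, and let $G$ be a real $n\times n$ matrix with independent $\mathcal N(0,1/N)$ entries.
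\begin{enumerate}
\item[(a)] $\Ex|\det(Z+\sigma G)|^2\le\int_0^\infty e^{-t}\Delta_{t\sigma^2/N}(Z)\,dt$. This remains true if some rows and columns of $G$ are set to zero.
\item[(b)] For $0<\eta\le1$ and an absolute constant $C$,
\[
\Ex\,\Delta_{\eta^2}(Z+\sigma G)^{-1}\le C\eta^{-6}\,\Delta_{\sigma^2/N}(Z)^{-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Expand the determinant in minors of $G$. Distinct minors are orthogonal in $L^2$, and those of size $j$ have second moment at most $j!N^{-j}$. By Cauchy--Binet, the squared moduli of the complementary minors of $Z$ sum to the coefficient of $s^j$ in $\Delta_s(Z)$. Now use $j!=\int e^{-t}t^jdt$.

(b) For any $M$,
\[
\Delta_{\eta^2}(M)^{-1}=(\pi\eta^2)^{-n}\int_{\C^n}e^{-|Mu|^2/\eta^2-|u|^2}\,du .
\]
Identify vectors in $\C^n$ with real $n\times2$ matrices. Let $\phi_\Sigma$ be the density of $n$ independent $\mathcal N(0,\Sigma)$ rows. Averaging over $G$ shows that the expectation in (b) equals
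\[
\int\phi_{\Sigma(u)}(Zu)\,e^{-|u|^2}du,\qquad \Sigma(u)=\frac{\eta^2}2+\frac{\sigma^2}N\,u^Tu .
\]
Divide the three-dimensional cone of matrices $u^Tu$ into cubes of side $\eta^2/4$. For each cube there is $\Sigma$ with $\Sigma(u)\le\Sigma\le(1+2/N)\Sigma(u)$ throughout the cube. There $\phi_{\Sigma(u)}\le e^2\phi_\Sigma$ and $\sigma^2u^Tu/N\le\Sigma$, so
\[
\phi_{\Sigma(u)}(Zu)\le e^3\,\phi_\Sigma(Zu)\exp\Big(-\frac{\sigma^2}{2N}\operatorname{Tr}\Sigma^{-1}u^Tu\Big).
\]
Integrate the right-hand side over all $u$, substituting $u=w\Sigma^{1/2}$. The result is $e^3\Delta_{\sigma^2/N}(\widetilde Z)^{-1/2}$, where $\widetilde Z=\operatorname{Re}Z\otimes1+\operatorname{Im}Z\otimes\iota$ and $\iota$ is a real $2\times2$ matrix with $\iota^2=-1$.

A unitary triangularisation of $\iota$ makes $\widetilde Z$ block triangular, with diagonal blocks $Z$ and $\overline Z$. Taking a Schur complement and using $Z(Z^*Z+s)^{-1}Z^*\le1$ gives $\Delta_s(\widetilde Z)\ge\Delta_s(Z)^2$. Finally, the suprema of $e^{-|u|^2}$ over the cubes sum to $O(\eta^{-6})$.
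\end{proof}

\begin{lemma}\label{lem:poly}
Let $F$ be a real polynomial of degree at most $d$ on $\R^n$, let $g$ be a standard Gaussian vector, and let $\eta>0$. With probability at least $1-2d\eta$,
\[
|F(g+h)-F(g)|\le\tfrac12|F(g)|\qquad\text{for all }|h|\le\eta/(24nd).
\]
\end{lemma}

\begin{proof}
Assume $F\not\equiv0$. Call $u$ in the unit ball good if $t\mapsto F(g+tu)$ has no complex zero with $|t|\le\eta$. Conditioning on the component of $g$ orthogonal to $u$ shows that a given $u$ fails to be good with probability at most $d\eta$. So with probability at least $1-2d\eta$, half of the ball is good.

Write $F(g+u)/F(g)=1+\sum_{j\ge1}F_j(u)$, with $F_j$ homogeneous of degree $j$. For good $u$, factorising over the zeros gives $|F_j(u)|\le(d/\eta)^j$. By (T4), $|F_j|\le(8nd/\eta)^j$ on the unit ball. Hence $|F_j(h)|\le3^{-j}$ in the stated range.
\end{proof}

The next lemma closes a chain of modes using boundedly many further modes.

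\begin{lemma}\label{lem:close}
For every $\varepsilon'>0$ there are a real $m\times m$ upper Hessenberg matrix $S$ with positive subdiagonal, and real non-commutative polynomials $f_j,f_j'$, $j\le m$, with the following property. Let $v,v'$ be orthonormal vectors independent of $X$, and let $W$ have columns
\[
w_j=f_j(X,X^T)v+f'_j(X,X^T)v' .
\]
Then $w_1=v$, $W^TW\to1$ in probability, and w.h.p.\ $\|XW-WS\|\le\varepsilon'$. The same holds for the compressions in (T1).
\end{lemma}

\begin{proof}
Let $x$ act by left multiplication on the completion of the complex polynomials in $x,x^*$ under $\langle f,g\rangle=\varphi(f^*g)$. In a finite von Neumann algebra $x-z=u|x-z|$ with $u$ unitary, so the kernel and cokernel of $x-z$ have equal dimension. By (T2) there is a finite-rank projection $P$ with $P1=1$ and $\|(1-P)xP\|<\varepsilon'/4$.

Regard the space as a real Hilbert space. Apply Gram--Schmidt to $1,(Px)1,(Px)^21,\dots$ until it terminates. This gives orthonormal $g_1=1,\dots,g_m$, on whose span $Px$ has a Hessenberg matrix $S$ with positive subdiagonal. Approximate the $g_j$ by polynomials and orthonormalise again, keeping $g_1=1$. The real-linear map $e_j\mapsto xg_j-\sum_iS_{ij}g_i$ then has norm below $\varepsilon'/2$.

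Write $g_j=f_j+if_j'$, where $f_j,f_j'$ have real coefficients. The map $f+if'\mapsto f(X,X^T)v+f'(X,X^T)v'$ intertwines $x$ with $X$. It preserves real inner products of fixed polynomials in the limit, by (T1), orthogonal invariance and the reality of the $*$-moments. The claim follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{apx:proof}

\subsection{Constants and notation}

Fix $\varepsilon,\pi_0\in(0,1)$. We construct $D$ with probability at least $1-\pi_0-o(1)$, which suffices.

Choose $\sqrt{|\Gamma|}<\rho_0<\rho<1$ such that $\El_\rho$ lies within $\varepsilon/2$ of $\Seg$. Choose $0<\delta\le1/100$ with $60\delta\le\min\{\varepsilon,\operatorname{dist}(\Seg,\partial\El_1)\}$, and put
\[
r_j=1+j\delta,\qquad R=r_6 .
\]
Let $C_0\ge1$ be the constant of (T1) for $r_1$. Set $\varepsilon'=\delta/(64C_0^2)$, and take $S$ and $m$ from Lemma \ref{lem:close}. Put
\[
\beta=\frac{\log(r_6/r_5)}{2\log(r_5/\rho_0)}\in(0,1),\qquad\tau=N^{-15/\beta}.
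\]
Choose integers $L\le(\log N)^3$ with $(\log N)^2\ll L\ll b$, and let $L'=L-m$. Constants $C$ may depend on $\Gamma,\varepsilon,\pi_0$, but not on $N$.

Let $X^\sharp$ be an independent copy of $X$. Since $X+\tau X^\sharp$ has the law of $\sqrt{1+\tau^2}\,X$, it is enough to treat $U(X+\tau X^\sharp)$, with $\varepsilon/2$ in place of $\varepsilon$. The term $\tau X^\sharp$ is held back until Sect.~\ref{sec:exact}.

Let $\e=N^{-1/2}(1,\dots,1)^T$. Then $U=U(X)$ satisfies
\begin{equation}\label{eq:UX}
U=X+y\e^T+D_{\rm d},\qquad U\e=0,
\end{equation}
where $y_i=-\frac{\sqrt N}{N-1}\sum_{k\neq i}X_{ik}$ and $D_{\rm d}$ is diagonal. W.h.p.\ $|y|\le C$ and $\|D_{\rm d}\|=o(1)$.

We write $[F]$ for the polynomial part, in $z$, of a function with a pole at infinity. Fix $r>r'>\sqrt{|\Gamma|}$. If $h$ is bounded and analytic on $|\xi|\ge r'$, Cauchy's formula on $\partial\El_{r'}$ gives
\begin{equation}\label{eq:pp}
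\big|[\xi^Lh]-\xi^Lh\big|\le C\,r'^L\sup|h|\qquad\text{on }|\xi|\ge r .
\end{equation}

\subsection{An almost invariant chain}

Let $T^\circ$ be the $L\times L$ matrix with $T^\circ_{j+1,j}=1$ and $T^\circ_{j,j+1}=\Gamma$ for $j\le L'$, with lower right block $S$, and with zeros elsewhere.

\begin{lemma}\label{lem:frame}
There is a random real $N\times L$ matrix $V$, with orthonormal columns orthogonal to $\e$, that has the following properties.
\begin{enumerate}
\item[(i)] W.h.p.\ $\|XV-VT^\circ\|\le3\varepsilon'$.
\item[(ii)] $(OXO^T,OV)$ has the law of $(X,V)$ for every orthogonal $O$ fixing $\e$.
\item[(iii)] Let $\Hs_0$ be the orthogonal complement of $\e$ and $V$. There are a $\sigma$-field $\Gs$ and a $\Gs$-measurable subspace $\Hs_1$ of bounded codimension in $\Hs_0$ with the following property. Given $\Gs$, the compression $G_1$ of $G$ to $\Hs_1$ has independent $\mathcal N(0,1/N)$ entries, while $H$, $V$, $XV$ and $G-G_1$ are $\Gs$-measurable.
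\end{enumerate}
\end{lemma}

\begin{proof}
Choose $v_1$ uniformly on the unit sphere of $\e^\perp$. For $j\le L'$, let $X_j$ be the compression of $X$ to $\{\e,v_1,\dots,v_j\}^\perp$. Let $a_j$ be the projection of $Xv_j$ on this space, and put $v_{j+1}=a_j/|a_j|$.

By orthogonal invariance and induction, $a_j$ is a Gaussian vector with coordinates of variance $1/N$, and $X_j$ is an independent matrix of the form (\ref{eq:X}). The projection of $X^Tv_j$ is $\Gamma a_j+\sqrt{1-\Gamma^2}\,a_j'$, where $a_j'$ is a further independent copy of $a_j$.

Apply Lemma \ref{lem:close} to $X_{L'}$, with $v=v_{L'+1}$ and a uniformly random unit vector $v'\perp v$ in its space. Orthonormalise the columns of $W$ to obtain $v_{L'+1},\dots,v_L$. The vectors $v_k$ with $k>j$ do not depend on $a_j'$. Hence w.h.p.\ the first $L'$ rows and columns of $V^TXV$ agree with those of $T^\circ$ to within $N^{-1/3}$ per entry. Also $\|\e^TXV\|=o(1)$, because $V$ is independent of $\e^TX$. This proves (i). The construction commutes with rotations fixing $\e$, which gives (ii).

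Given $H$ and the random starting directions, the construction uses $G$ only through products $Gu$ and $G^Tu$ with adaptively chosen vectors $u$. These are $\e,v_1,\dots,v_L$ and a bounded number of others. Let $\Gs$ record all this information, and let $\Hs_1$ be the orthogonal complement of these vectors. Each query leaves the compression of $G$ to the complement of the queried vectors Gaussian. This gives (iii).
\end{proof}

\subsection{Local implementation}

Let $\mathcal W$ be the span of $\e$ and the columns of $V$ and $XV$. By (ii), it can be realised inside the span of $\e$ and $2L$ independent Gaussian vectors. Since $b\gg L\gg\log N$, the standard bounds on singular values of tall Gaussian matrices give w.h.p.
\[
\frac{|\Lambda|}{2N}|w|^2\le|w_\Lambda|^2\le\frac{2|\Lambda|}N|w|^2\qquad\text{for all }w\in\mathcal W\text{ and all groups }\Lambda .
\]
Here the subscript selects the rows in $\Lambda$.

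For an $N\times L$ matrix $Y$, let $\Loc(Y)$ be the local matrix with diagonal blocks $(0,Y)_\Lambda\,\big((\e,V)_\Lambda\big)^+$, where $+$ denotes the pseudo-inverse. The map $\Loc$ is linear and depends only on $V$. It satisfies
\begin{equation}\label{eq:loc}
\Loc(Y)V=Y,\qquad\Loc(Y)\e=0,\qquad\operatorname{rank}\Loc(Y)\le LN/b=o(N).
\end{equation}
Moreover $\|\Loc(Y)\|\le\sqrt{2N}\,\|Y\|$ always, and $\|\Loc(Y)\|\le2\|Y\|$ if the columns of $Y$ lie in the complex span of $\mathcal W$.

The amplifier $T$ is obtained from $T^\circ$ by setting $T_{j+1,j}=R$ and $T_{j,j+1}=\Gamma/R$ for $j\le L'$. It is diagonally similar to $T^\circ$, and $\|T-T^\circ\|\le12\delta$. For $c\in\C^L$ put
\[
T_c=T+ce_L^T,\qquad D_c=\Loc(VT_c-XV),\qquad M_c=U-D_{\rm d}+D_c .
\]
Then $M_cV=VT_c$.

We number coordinates from the end by $c^{(l)}=c_{L+1-l}$. Let $\vartheta=(r_4/R)^{1/3}$ and $L_0=\lceil\log(1/\tau)/\log(r_5/r_4)\rceil=O(\log N)$. Define
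\begin{align*}
\mathcal P&=\{c\in\C^L:|c^{(l)}|\le\varepsilon'(1-\vartheta)\vartheta^l\text{ for all }l\},\\
\mathcal Q&=\{c\in\R^L:|c^{(l)}|\le\varepsilon'(1-\vartheta)\vartheta^{2l}\text{ for all }l,\ c^{(l)}=0\text{ for }l>L_0\}.
\end{align*}
On $\mathcal P$ we have $|c|\le\varepsilon'$ and $\|D_c\|\le25\delta$.

Let $B_c$ be the compression of $M_c$ to $V^\perp$, and let $A_c$ be the compression of $H+D_c$ to $\Hs_0$. Set
\[
q_c(z)=z\,\chi_{A_c}(z),\qquad f_c=\chi_{B_c}/q_c .
\]
Thus $\chi_{M_c}=\chi_{T_c}f_cq_c$ and $f_c(\infty)=1$. The numerical range of $A_c$ lies within $26\delta$ of $\Seg$. Hence so do all zeros of $q_c$, and $(z-A_c)^{-1}$ is bounded on $|\xi|\ge1$.

\subsection{Estimates outside the ellipse}

\begin{lemma}\label{lem:out}
With probability at least $1-\pi_0-o(1)$, the following hold for all $c\in\mathcal Q$. On $|\xi|\ge r_1$ we have $\chi_T\ne0$ and $\|(z-B_c)^{-1}\|\le C$. On $|\xi|\ge r_2$ we have $|f_c|\le C$.
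\end{lemma}

\begin{proof}
Let $|\xi|\ge r_1$, and let $X_0$ be the compression of $X$ to $\Hs_0$. By Lemma \ref{lem:frame}(i), a perturbation of norm at most $3\varepsilon'$ and rank at most $L$ makes the compression of $X$ to $\e^\perp$ block triangular, with diagonal blocks $T^\circ$ and $X_0$. By (T1), $\chi_T=\chi_{T^\circ}\neq0$. Also $\mathcal R=(z-X_0)^{-1}$ has norm at most $2C_0$ and normalised trace $1/\xi+o(1)$.

Let $D'$ be the compression of $\Loc(V(T-T^\circ))$ to $\Hs_0$. It depends only on $V$, and $\|D'\|\le24\delta\le1/4$. Let $\Pi'$ project on the sum of the ranges of $D'$ and $D'^T$, a space of dimension $o(N)$. Given $V$, the law of $X_0$ is orthogonally invariant. Concentration on the special orthogonal group, with a net of size $e^{o(N)}$ in this space and a finite net in $z$, gives w.h.p.\ $\|\Pi'\mathcal R\Pi'\|\le2$. Therefore
\[
(z-X_0-D')^{-1}=\mathcal R+\mathcal R\sum_{j\ge0}(D'\Pi'\mathcal R\Pi')^jD'\mathcal R
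\]
has norm at most $4C_0^2$.

The compression $B_c'$ of $B_c$ to $\Hs_0$ is within $8\varepsilon'$ of $X_0+D'$, so its resolvent is bounded by $8C_0^2$. Since $B_c\e=o(1)$, a Schur complement shows that $(z-B_c)^{-1}$ is bounded and that $\chi_{B_c}=(z+o(1))\chi_{B'_c}$.

It remains to bound $\chi_{B_c'}/\chi_{A_c}$. Condition on $\Gs$, and let $c\in\mathcal P$ and $|\xi|=r_1$. Then $z-B_c'=Z-\sigma G_1$, where $Z$ is $\Gs$-measurable and differs from $z-A_c$ by a matrix of bounded rank and norm. As $(z-A_c)^{-1}$ is bounded, for all $s\ge0$ we have
\[
\Delta_s(Z)\le C\Delta_s(z-A_c)\le C|\chi_{A_c}(z)|^2\exp\big(s\|(z-A_c)^{-1}\|_F^2\big).
\]
The matrix $A_c$, extended by zero, differs from $H$ in rank $o(N)$. By Eq.~(\ref{eq:sc}), uniformly in $c$ and $z$,
\[
\frac{\sigma^2}N\|(z-A_c)^{-1}\|_F^2\to\frac{1-|\Gamma|}{r_1^2-|\Gamma|}<1 .
\]
Lemma \ref{lem:det}(a) now gives $\Ex\big[\,|\chi_{B_c'}/\chi_{A_c}|^2\,\big|\,\Gs\big]\le C$, on a $\Gs$-measurable event of probability $1-o(1)$.

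The ratio is analytic in $(c,1/\xi)$ on the polydisc $\mathcal P\times\{|1/\xi|\le1/r_1\}$. Apply Cauchy--Schwarz to its power series. Its squared supremum over $c\in\mathcal Q$ and $|\xi|\ge r_2$ is at most
\[
(1-r_1^2/r_2^2)^{-1}\prod_{l\ge1}(1-\vartheta^{2l})^{-1}
\]
times its mean square on the distinguished torus. Markov's inequality completes the proof.
\end{proof}

\subsection{Tuning the amplifier}

Let $\omega(z)=e_L^T\operatorname{adj}(z-T)$. This row vector does not involve the last column of $T$, so it is the same for every $T_c$, and
\[
\chi_{T_c}=\chi_T-\omega c .
\]
As $T$ is Hessenberg, $\omega_j=T_{j+1,j}\cdots T_{L,L-1}\,\chi_{j-1}$, where $\chi_j$ is the characteristic polynomial of the leading $j\times j$ block. For $j\le L'$,
\begin{equation}\label{eq:cheb}
(\xi-\Gamma/\xi)\,\chi_j=\xi^{j+1}-(\Gamma/\xi)^{j+1}.
\end{equation}
The remaining $\chi_j$ are combinations of $\chi_{L'}$ and $\chi_{L'-1}$ with fixed polynomial coefficients. Consequently
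\begin{equation}\label{eq:omega}
|\chi_T|\le C|\xi|^L,\qquad|\omega^{(l)}|\le CR^l|\xi|^{L-l}\qquad\text{on }|\xi|\ge1 .
\end{equation}
The entry $\omega^{(l)}$ has degree exactly $L-l$, and $\omega_1$ is a constant of size at least $R^L/C$.

\begin{lemma}\label{lem:coef}
Fix $r\in[1,R]$. If $|\omega c|\le\Theta\,r^L$ on $|\xi|=r$, then $|c^{(l)}|\le C\Theta\,(r/R)^l$ for all $l$.
\end{lemma}

\begin{proof}
The coefficients of $\xi^{-1},\dots,\xi^{-m}$ in $\xi^{-L}\omega c$ are $O(\Theta)$. They determine $c^{(1)},\dots,c^{(m)}$ through a triangular system with bounded entries and a fixed non-zero diagonal. So these coordinates are $O(\Theta)$, and we may subtract their contribution. Multiply the rest by $\xi-\Gamma/\xi$. By Eq.~(\ref{eq:cheb}), the coefficient of $\xi^j$ is $c_jT_{j+1,j}\cdots T_{L,L-1}$ for $1\le j\le L'$. Cauchy's estimate bounds it by $C\Theta r^{L-j}$, while the product of subdiagonal entries is at least $R^{L-j}/C$.
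\end{proof}

\begin{lemma}\label{lem:tune}
On the event of Lemma \ref{lem:out} there are $c_*\in\mathcal Q$ and a function $h_*$, analytic on $|\xi|\ge\rho_0$, with real Laurent coefficients, $h_*(\infty)=1$ and $1/C\le|h_*|\le C$, such that
\begin{equation}\label{eq:tuned}
\chi_{M_{c_*}}/q_{c_*}=\xi^L\big(h_*+O(\tau)\big)\qquad\text{on }|\xi|\ge r_5 .
\end{equation}
\end{lemma}

\begin{proof}
Let $c\in\mathcal Q$. The functions $f_c$ and $\xi^{-L}\chi_Tf_c$ are bounded and zero-free on $|\xi|\ge r_2$, and equal $1$ at infinity. By the Borel--Carath\'eodory inequality, the coefficient of $\xi^{-l}$ in either logarithm is $O(r_2^l)$.

Truncate the series of $\log(\xi^{-L}\chi_Tf_c)$ after the term $\xi^{-l_0}$, and let $h_c$ be the exponential of this truncation. On $|\xi|\ge r_3$, both $h_c$ and $1/f_c$ are bounded independently of $l_0$. Define the real monic polynomial
\[
\psi_c=[\xi^Lh_c/f_c],
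\]
and define $\Psi(c)\in\R^L$ by $\chi_T-\omega\Psi(c)=\psi_c$.

Since $\xi^Lh_c/f_c=\chi_T\,(1+O(\xi^{-l_0-1}))$ at infinity, $\chi_T-\psi_c$ has degree less than $L-l_0$. Hence $\Psi^{(l)}(c)=0$ for $l\le l_0$. By Eqs.~(\ref{eq:pp}) and (\ref{eq:omega}), and Lemma \ref{lem:coef} with $r=r_4$,
\[
|\Psi^{(l)}(c)|\le C(r_4/R)^l=C\vartheta^{3l},
\]
with $C$ independent of $l_0$. Fix a constant $l_0$ with $C\vartheta^{l_0}\le\varepsilon'(1-\vartheta)$.

The map $\Psi$, followed by deletion of the coordinates $l>L_0$, now sends $\mathcal Q$ continuously into itself. By Brouwer's theorem it has a fixed point. Let $c_*$ be the lexicographically least one, and put $h_*=h_{c_*}$. On $|\xi|\ge r_5$,
\[
|\chi_{T_{c_*}}-\psi_{c_*}|\le\sum_{l>L_0}|\Psi^{(l)}(c_*)\,\omega^{(l)}|\le C(r_4/r_5)^{L_0}|\xi|^L\le C\tau|\xi|^L .
\]
Multiplying by $f_{c_*}$ and using Eq.~(\ref{eq:pp}) gives Eq.~(\ref{eq:tuned}). The bounds on $h_*$ hold because $\log h_*$ is a polynomial in $1/\xi$ of fixed degree with bounded coefficients.
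\end{proof}

We abbreviate $M_{c_*},T_{c_*},B_{c_*},q_{c_*}$ to $M_*,T_*,B_*,q_*$.

\subsection{Exact placement of the eigenvalues}\label{sec:exact}

\paragraph{Restoring the noise.}
Write $X^\sharp=H^\sharp+\sigma G^\sharp$. Let $G^\flat$ be an independent local matrix with independent $\mathcal N(0,1/N)$ entries inside the groups. It will form part of the policy.

Row $i$ of $U(G^\sharp)+G^\flat$ has covariance $(P_i+P_\Lambda)/N$. Here $P_i$ projects on $\{e_i,\e\}^\perp$, and $P_\Lambda$ projects on the coordinates of the group of $i$. On the span of $e_i$ and $\e$ we have $|P_\Lambda w|\ge|w|/\sqrt N$, and this implies $P_i+P_\Lambda\ge1/(3N)$. Therefore
\[
E:=\tau U(X^\sharp)+\tau\sigma G^\flat=E_1+\tau_1G_2,\qquad\tau_1=\tau\sigma/\sqrt{3N},
\]
where $G_2$ has the law of $G$, and $E_1$, $G_2$ and all earlier randomness are independent.

Put $\widehat E=E-\Loc(EV)$ and $M=M_*+\widehat E$. Then $M-U(X+\tau X^\sharp)$ is local, $\widehat EV=0$, and w.h.p.\ $\|\widehat E\|\le N\tau$. With respect to $V$ and $V^\perp$,
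\begin{equation}\label{eq:block}
M=\begin{pmatrix}T_*&Y\\0&B\end{pmatrix}.
\end{equation}
Let $\Pi=1-VV^T$. The second block column contains the summand $\tau_1G_2\Pi$, which, given $V$, is independent of all its other summands.

\begin{lemma}\label{lem:res}
Outside a further event of probability $o(1)$, the eigenvalues $\lambda$ of $B$ are simple and lie in $\El_{r_1}$. With unit eigenvectors $u_\lambda$, they satisfy
\[
|\omega(\lambda)Yu_\lambda|\ge N^{-C}R^L,\qquad|q_*(\lambda)/\chi_B'(\lambda)|\le e^{C(\log N)^2}.
\]
\end{lemma}

\begin{proof}
The location follows from Lemma \ref{lem:out}, and simplicity from (T3). The summand $\tau_1V^TG_2\Pi$ of $Y$ is independent of $B$. It gives the real or the imaginary part of $\omega(\lambda)Yu_\lambda$ a conditional variance of at least $\tau_1^2\omega_1^2/(2N)$. A union bound over $\lambda$ proves the first inequality.

By (T3), each $\lambda$ is the centre of a circle in $\El_{r_2}$ that encloses no other eigenvalue, and on which the least singular value of $z-B$ is at least $N^{-a}$, for some constant $a$. Put $\eta=N^{-a-1}$. On these circles $|\chi_B(z)|^2\ge e^{-1}\Delta_{\eta^2}(z-B)$. By the residue theorem, it suffices to show that w.h.p.
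\begin{equation}\label{eq:lower}
\Delta_{\eta^2}\big(z-B_c-\Pi\widehat E\Pi\big)\ge e^{-C(\log N)^2}|q_c(z)|^2\qquad\text{for all }c\in\mathcal Q,\ z\in\El_{r_2}.
\end{equation}
Uniformity in $c$ is needed because $c_*$ depends on $G_1$.

Condition on $\Gs$ and $E$. This fixes $A_c$ and $\widehat E$, and leaves $G_1$ Gaussian. Extend $G_1$ by independent entries to a Gaussian matrix $\widetilde G$ on $\Hs_0$, and let $E'$ be the compression of $\widehat E$ to $\Hs_0$. The matrix in Eq.~(\ref{eq:lower}) differs from $(z-A_c-E'-\sigma\widetilde G)\oplus1$ in bounded rank, and w.h.p.\ both have bounded norm. By interlacing of singular values, their values of $\Delta_{\eta^2}$ agree up to a factor $N^C$. Furthermore,
\[
\Delta_{\sigma^2/N}(z-A_c-E')\ge\tfrac12\Delta_{\sigma^2/N}(z-A_c)\ge|q_c(z)|^2/C,
\]
because $\|E'\|\le N\tau$.

By Lemma \ref{lem:det}(b) and Markov's inequality, at a given $(c,z)$ the left-hand side of Eq.~(\ref{eq:lower}) is at least $e^{-t}\Delta_{\sigma^2/N}(z-A_c)$, except with probability $N^Ce^{-t}$. Both determinants change by a bounded factor when $(c,z)$ moves by $\eta/N^2$. The parameter set has dimension $L_0+2=O(\log N)$, so it has a net of this mesh with $e^{O((\log N)^2)}$ points. Taking $t$ to be a large multiple of $(\log N)^2$ proves Eq.~(\ref{eq:lower}).
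\end{proof}

\paragraph{The target polynomial.}
Let $M'$ be any real matrix with the same first block column as in Eq.~(\ref{eq:block}). Expand at infinity
\[
\frac{\chi_{M'}}{\xi^Lq_*}-h_*=\sum_{l\ge1}a_l\,\xi^{-l}.
\]
With $l_1=\lfloor\log(1/\tau)/(2\log(r_5/\rho_0))\rfloor$, define
\[
g_{M'}=\Big[\xi^L\Big(h_*+\sum_{l\le l_1}a_l\xi^{-l}\Big)\Big].
\]
This is a real monic polynomial of degree $L$. Its coefficients are affine functions of those of $\chi_{M'}$. Our target is $g_{M'}q_*$.

Suppose $\|M'-M_*\|\le2N\tau$. The resolvent bound of Lemma \ref{lem:out} gives $\chi_{M'}=\chi_{M_*}(1+O(N^2\tau))$ on $|\xi|\ge r_1$. With Eq.~(\ref{eq:tuned}), this yields
\begin{equation}\label{eq:al}
|a_l|\le CN^2\tau\,r_5^l .
\end{equation}
Hence $\sum_{l\le l_1}|a_l|\rho_0^{-l}\le CN^2\tau^{1/2}=o(1)$. As $|h_*|\ge1/C$, Eq.~(\ref{eq:pp}) shows that $|g_{M'}|$ is comparable to $|\xi|^L$ on $|\xi|\ge\rho$. So all zeros of $g_{M'}$ lie in $\El_\rho$, and
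\begin{equation}\label{eq:good}
\text{all zeros of }g_{M'}q_*\text{ lie within }\varepsilon/2\text{ of }\Seg .
\end{equation}

\paragraph{The size of the feedback.}
We seek $k=k(M')\in\R^N$ such that
\begin{equation}\label{eq:place}
\det(z-M'-kv_L^T)=g_{M'}(z)\,q_*(z).
\end{equation}
This is a real system of $N$ linear equations for $k$. At $M'=M$, write $k=(k_1,k_2)$ in block form and $g=g_M$. The system becomes
\begin{equation}\label{eq:lin}
\omega k_1+\omega Y(z-B)^{-1}k_2=\chi_{T_*}-g\,q_*/\chi_B .
\end{equation}
Comparing residues at the eigenvalues of $B$ forces
\[
k_2=-\sum_\lambda\frac{g(\lambda)\,q_*(\lambda)}{\chi_B'(\lambda)\;\omega(\lambda)Yu_\lambda}\,u_\lambda .
\]
With this choice, Eq.~(\ref{eq:lin}) equates $\omega k_1$ to a polynomial of degree less than $L$, which determines $k_1$. The system is thus non-singular, and its solution is real.

By the maximum principle, $|g|\le Cr_1^L$ on $\El_{r_1}$. Lemma \ref{lem:res} gives
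\[
|k_2|\le e^{C(\log N)^2}(r_1/R)^L .
\]
This is smaller than every power of $N$, since $L\gg(\log N)^2$.

To bound $k_1$, evaluate Eq.~(\ref{eq:lin}) on $|\xi|=R$. The term containing $k_2$ is at most $CLR^L|k_2|$, by Eq.~(\ref{eq:omega}). The ratio $q_*/\chi_B$ is bounded there. By Eqs.~(\ref{eq:pp}) and (\ref{eq:al}), the right-hand side is
\[
\frac{q_*}{\chi_B}\Big(\xi^L\sum_{l>l_1}a_l\xi^{-l}+O(\rho_0^L)\Big)=O\big(R^LN^2\tau\,(r_5/r_6)^{l_1}\big)=O\big(R^LN^2\tau^{1+\beta}\big).
\]
Lemma \ref{lem:coef} with $r=R$ now gives, for large $N$,
\begin{equation}\label{eq:k}
|k(M)|\le N^3\tau^{1+\beta}=N^{-12}\tau .
\end{equation}
The required feedback is therefore much smaller than the noise that was held back.

\paragraph{Absorbing the side effect.}
By Cramer's rule, $k(M')=\mathbf n(M')/\mathsf d(M')$. The vector $\mathbf n$ and the scalar $\mathsf d$ are polynomials of degree at most $N^2$ in the entries of the second block column. Their coefficients do not depend on $G_2$, and $\mathsf d(M)\ne0$.

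Apply Lemma \ref{lem:poly}, with $\eta=N^{-3}$, to $\mathsf d$ and $|\mathbf n|^2$ as functions of the standard Gaussian array $\sqrt N\,G_2\Pi$. W.h.p.\ both stay between $1/2$ and $3/2$ times their values at $M$ on the ball $\|M'-M\|_F\le N^{-10}\tau$. On this ball $k(M')$ is continuous, and $|k(M')|\le3N^{-12}\tau$ by Eq.~(\ref{eq:k}).

For $w\in\R^N$ with $|w|\le3N^{-12}\tau$, put
\[
M'(w)=M+\Loc(we_L^T)\,\Pi .
\]
Since $\|\Loc(we_L^T)\|_F\le2N|w|$, this matrix lies in the ball. So $w\mapsto k(M'(w))$ maps $\{|w|\le3N^{-12}\tau\}$ continuously into itself, and has a fixed point $w$. By Eq.~(\ref{eq:loc}),
\[
M+\Loc(we_L^T)=M'(w)+wv_L^T .
\]
By Eqs.~(\ref{eq:place}) and (\ref{eq:good}), all eigenvalues of this matrix lie within $\varepsilon/2$ of $\Seg$. It equals $U(X+\tau X^\sharp)+D$, where
\[
D=\tau\sigma G^\flat-D_{\rm d}+D_{c_*}-\Loc(EV)+\Loc(we_L^T).
\]
This matrix is real and local, and $\|D\|\le25\delta+o(1)\le\varepsilon/2$. This proves the theorem for $U$.

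For $X$, delete $\e$, $y$, $D_{\rm d}$ and $G^\flat$ from the construction, and drop the factor $z$ from $q_c$. Then $B_c=B_c'$, the noise $\tau X^\sharp$ already contains a summand $\tau_1G_2$, and every step applies unchanged. \qed

\begin{thebibliography}{99}
\bibitem{Helbing} D. Helbing, S. L\"ammer, U. Witt, T. Brenner, Phys. Rev. E \textbf{70}, 056118 (2004).
\bibitem{AG} K. Anand, T. Galla, \emph{Stability and dynamical properties of material flow systems on random networks}, arXiv:0902.2075 (2009).
\bibitem{Sommers} H.-J. Sommers, A. Crisanti, H. Sompolinsky, Y. Stein, Phys. Rev. Lett. \textbf{60}, 1895 (1988).
\bibitem{May} R.M. May, Nature \textbf{238}, 413 (1972).
\bibitem{FF} M.E. Fisher, A.T. Fuller, Proc. Cambridge Philos. Soc. \textbf{54}, 417 (1958).
\bibitem{Friedland} S. Friedland, \emph{Inverse eigenvalue problems}, Linear Algebra Appl. \textbf{17}, 15 (1977).
\bibitem{WD} S.-H. Wang, E.J. Davison, IEEE Trans. Automat. Control \textbf{18}, 473 (1973).
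\bibitem{Wang} X. Wang, \emph{Decentralized pole assignment and product Grassmannians}, SIAM J. Control Optim. \textbf{32}, 855 (1994).
\bibitem{Motter} A.N. Montanari, P. Zanin, A.E. Motter, \emph{Disorder-promoted stability}, arXiv:2609.25226 (2026).
\bibitem{NP} V. Noferini, F. Poloni, \emph{Matrix nearness problems revisited}, arXiv:2610.40313 (2026).
\bibitem{Sniady} P. \'Sniady, \emph{Random regularization of Brown spectral measure}, J. Funct. Anal. \textbf{193}, 291 (2002).
\bibitem{AFVnil} C. Apostol, C. Foia\c{s}, D. Voiculescu, \emph{On the norm-closure of nilpotents II}, Rev. Roumaine Math. Pures Appl. \textbf{19}, 549 (1974).
\bibitem{TE} L.N. Trefethen, M. Embree, \emph{Spectra and Pseudospectra} (Princeton University Press, 2005).
\bibitem{OR} S. O'Rourke, D. Renfrew, \emph{Low rank perturbations of large elliptic random matrices}, Electron. J. Probab. \textbf{19}, no. 43 (2014).
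\bibitem{BBvH} A.S. Bandeira, M.T. Boedihardjo, R. van Handel, \emph{Matrix concentration inequalities and free probability}, Invent. Math. \textbf{234}, 419 (2023), Theorem 2.10.
\bibitem{Halmos} P.R. Halmos, \emph{Quasitriangular operators}, Acta Sci. Math. (Szeged) \textbf{29}, 283 (1968).
\bibitem{AFV} C. Apostol, C. Foia\c{s}, D. Voiculescu, \emph{Some results on non-quasitriangular operators IV}, Rev. Roumaine Math. Pures Appl. \textbf{18}, 487 (1973).
\bibitem{BGKS} J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava, \emph{Overlaps, eigenvalue gaps, and pseudospectrum under real Ginibre and absolutely continuous perturbations}, arXiv:2005.08930 (2020).
\bibitem{BG} Yu.A. Brudnyi, M.I. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv. \textbf{7}, 345 (1973).
\bibitem{BCG} C. Bordenave, D. Chafa\"\i, D. Garc\'\i a-Zelada, Probab. Theory Relat. Fields \textbf{182}, 1163 (2022).
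\bibitem{FK} Y.V. Fyodorov, B.A. Khoruzhenko, Commun. Math. Phys. \textbf{273}, 561 (2007).
\end{thebibliography}

\end{document}
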